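# Recursive Sampling in Quasi-Polynomial Time for Average-Cost Problems with an Exogenous State: An Application to Portfolio Choice with Transaction Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Many control problems have a large random state that the controller cannot influence and a small state that it can. Simulating successor states recursively solves such problems in any dimension, but the known guarantees require work exponential in the horizon or in the reciprocal accuracy. We show that this growth is avoidable whenever the number $K$ of controlled states is fixed. For an arbitrary exogenous process, available only through a simulator, our algorithm finds the optimal $T$-period cost to accuracy $\varepsilon$, and an $\varepsilon$-optimal policy, with work $\exp(O(\log^{3K}(T/\varepsilon)))$ for a fixed action set. No smoothness, convexity, mixing or transition density is needed. As consequences we obtain quasi-polynomial algorithms for average-cost control and for growth-optimal choice among $K$ portfolios under general transaction costs.

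## 1 Introduction

Ormoneit and Glynn [OG00] approach continuous-state, average-cost Markov decision processes (MDPs) by averaging over neighboring sample transitions. They point out that the ideal estimator would instead draw fresh successors of the current state. They set it aside because each successor must be valued in the same way, which makes the computation grow exponentially. Local averaging avoids the recursion, but it needs continuity, and its sample size grows exponentially with the dimension.

Their application, portfolio choice, has a feature that neither method uses: the investor does not move the market. The decisions affect only the position held, which ranges over a short list. Optimal switching, machine replacement and the operation of a small storage facility have the same form. In this work we prove that this feature alone reduces the cost of recursive sampling from exponential to quasi-polynomial. We use the access that the ideal estimator would need, namely a simulator that can be restarted from states already seen.

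Earlier work on dimension-free planning begins with Rust [Rus97], whose method needs known and very regular transition densities (see also [Bra22]). Sparse sampling [KMN02] needs only a simulator. It is exponential in the horizon, unavoidably so for general MDPs. The multilevel method of [BJKK23] is polynomial in $1/\varepsilon$, with an exponent that diverges as the discount factor tends to one. Scenario-tree bounds remain exponential in the horizon even for exogenous noise [Sha06]. Efficient methods exist when the exogenous inputs are independent [PRAP26].

The closest results allow general dependence. Chen and Goldberg [CG18] solve optimal stopping with $\exp(O(\varepsilon^{-2}))T^{O(1/\varepsilon)}$ simulator calls. The papers [CCG25] and [ZJ25] obtain bounds of the form $\exp(\mathrm{poly}(1/\varepsilon))$ per decision for packing and convex problems. For arbitrary dynamics on a fixed number of controlled states, we know of no earlier bound that is subexponential in both $T$ and $1/\varepsilon$.

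Our proof borrows three ideas. Multiplicative price updates for packing problems come from [LN93, PST95], and they are combined with blocking flows in [AKR07]. Our rounding step resembles that of [Ala14]. The iteration in Lemma 3 is the additive dual iteration of [CG07].

Section 2 defines the model. Section 3 describes the algorithm and states the theorems. Section 4 treats portfolio choice and Section 5 concludes. Complete proofs are in the appendix.

## 2 Control with an Exogenous State

Let $Z_t$ be a Markov chain on a Borel space, such as $\mathbb R^d$, whose law does not depend on the actions. The controlled state $I_t$ lies in $\{1,\dots,K\}$ and the action $a_t$ in $\{1,\dots,M\}$. After $a_t$ is chosen, $Z_{t+1}$ is revealed, the controller pays $c(Z_{t+1},I_t,a_t)\in[0,1]$, and

$$I_{t+1}=f(Z_{t+1},I_t,a_t). \tag{1}$$

We assume only that $f$, $c$ and the transition kernel are measurable. By adding coordinates to $Z$, the model covers random transitions of the controlled state and dependence on time or on the whole exogenous history. Policies may randomize and may use everything observed so far.

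The optimal cost over $T$ periods satisfies $V_0=0$ and

$$V_T(z,i)=\min_a E_z\big[c(Z_1,i,a)+V_{T-1}(Z_1,f(Z_1,i,a))\big]. \tag{2}$$

The average cost $\eta_\mu$ of a policy $\mu$ is the upper limit of its expected cost per period, and $\eta^*=\inf_\mu\eta_\mu$. When the average-cost optimality equation

$$\eta^*+h^*(z,i)=\min_a E_z\big[c(Z_1,i,a)+h^*(Z_1,f(Z_1,i,a))\big] \tag{3}$$

has a bounded solution, $\eta^*$ does not depend on the initial state.

A *simulator call* takes a state $z$ that has been observed or generated earlier. It returns an independent successor $z'$ and the tables $f(z',\cdot,\cdot)$ and $c(z',\cdot,\cdot)$. The *work* of an algorithm counts simulator calls, arithmetic operations and uniform random numbers. Our algorithm never inspects the coordinates of $z$, so the dimension affects only the price of a call.

## 3 Tracks and Excursions

Evaluating (2) directly nests $T$ expectations. We recurse on $K$ instead.

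Fix a policy and call its trajectory a *track*. The track can be simulated along with $Z$, so we may regard it as part of the exogenous state. Any competing policy follows the track except during *excursions*, which end when it meets the track again. During an excursion only $K-1$ states are available. Finding the best single excursion is therefore a smaller problem.

The difficulty is that one excursion can prevent a later and better one. We charge a price $p_t$ for being on an excursion in period $t$, and we find the prices with a sequence of simulated agents called *scouts*. Whenever scout $k$ is free, it starts the best excursion if that excursion appears profitable at the prices $p^k$. Let $O^k_t=1$ if the scout is on an excursion in period $t$, and $O^k_t=0$ otherwise. For a small constant $\alpha$, the next prices are

$$p^{k+1}_t=p^k_t\,\big(1+\alpha(O^k_t-\alpha)\big). \tag{4}$$

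Whenever a profitable excursion is available at time $t$, the scout either takes it or is already busy. In both cases the price at $t$ rises. Prices are unlikely to rise in more than a small fraction of the rounds, so in most rounds no profitable excursion starts at $t$. This holds at all times simultaneously. As a result, logarithmically many scouts suffice, and a mixture of their excursions recovers all but a small fraction of the track's regret. The mixture becomes the next track.

One obstacle remains. The smaller problem has an absorbing state, reached when the excursion ends. A track for that problem may be absorbed early, after which it no longer removes a state. We handle this by letting the track jump between states for a fee comparable to the current estimation error. A nearly optimal track of this kind jumps only a bounded number of times, in expectation, while the optimal policy is still unabsorbed. A bounded number of pieces then suffices to halve the error.

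**Theorem 1** *There are an absolute constant $C$ and a randomized algorithm with the following property. For every problem of the form (1), every initial state $(z,i)$, every horizon $T$ and every $\varepsilon>0$, put $n=\max\{3,K,M,T,1/\varepsilon\}$. With work at most*

$$\exp\big(C^{K^2}(\log n)^{3K}\big), \tag{5}$$

*the algorithm returns $\hat V$ with $E|\hat V-V_T(z,i)|\le\varepsilon$. With the same work per period, it executes a policy whose expected cost is at most $V_T(z,i)+\varepsilon$.*

For average costs we need only that the initial controlled state has a bounded effect.

**Theorem 2** *Suppose that $|V_T(z,i)-V_T(z,j)|\le H$ for all $T,z,i,j$, where $H$ is known. Put $T=\lceil (H+1)/\varepsilon\rceil$ and $n=\max\{3,K,M,T\}$. There is a policy $\hat\mu$, using work (5) per period, whose expected cost over any $m$ periods exceeds that of any other policy by at most $\varepsilon m+T$. In particular,*

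$$\eta_{\hat\mu}\le\eta^*+\varepsilon .$$

*If (3) has a solution with $\sup h^*-\inf h^*\le H/2$, then the hypothesis holds, and work (5) also yields an estimate with $E|\hat\eta-\eta^*|\le\varepsilon$.*

The two conclusions correspond to the two consistency statements of [OG00]. The first places no recurrence condition on $Z$.

## 4 Portfolio Choice with Transaction Costs

An investor trades any number of assets in a market with state $Z_t$. In each period she selects one of $K$ portfolio rules, which may depend on the market state. If she used rule $i$ in the previous period and now selects rule $a$, her wealth changes according to

$$W_{t+1}=\omega(Z_{t+1},i,a)\,W_t .$$

The factor $\omega$ is the portfolio's gross return, net of the fraction of wealth lost in rebalancing. That fraction may be any function of $i$, $a$ and the market history. It can include proportional fees, random spreads and a fixed percentage of wealth for each change of rule. We assume that $|\log\omega|\le\ell$.

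In [OG00] there are eleven rules and no fees, so the previous rule is irrelevant and a one-period comparison is optimal. With fees, each decision depends on the whole future of the market.

**Corollary** *Let $T=\lceil4\ell/\varepsilon\rceil$ and $n=\max\{3,K,T\}$. With work (5) per period, the investor can achieve an expected log-wealth that, after any $m$ periods, is within $\varepsilon m+2\ell T$ of that of the best strategy for switching among the $K$ rules. Her long-run growth rate is therefore within $\varepsilon$ of the optimum.*

*Proof.* Take $f(z,i,a)=a$ and $c=(\ell-\log\omega)/(2\ell)$. The initial rule affects only the first cost, so $H=1$. Apply Theorem 2 with accuracy $\varepsilon/(2\ell)$. ∎

The benchmark strategy knows the law of the market and may use its entire history. The market may have any number of factors and arbitrarily long memory.

## 5 Conclusions

When the actions affect only a fixed number of states, recursive sampling need not be exponential in the dimension, the horizon or the accuracy. Quasi-polynomial work suffices for every simulable exogenous process.

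The result concerns complexity, and the constants in our proof are far too large for practical use. The bound deteriorates quickly with $K$, so it does not cover fine discretizations of a continuous controlled state. We prove no lower bound and do not claim that the exponent $3K$ is best possible.

## Appendix: Proofs

### A.1 Conventions

Time runs from $0$ to $T$. The exogenous state $Y_t$ records the time and its own history, and $(\Gamma\varphi)(y)=E[\varphi(Y_{t+1})\mid Y_t=y]$.

A *problem of width $K$* is as in (1), except that costs may have either sign and $f$ may take the value $0$. State $0$ is absorbing and cost-free. The problem is *closed* if $f$ never equals $0$. It has *size $n$*, where $n\ge3$, if $K,M,T,|c|\le n$.

Let $V(y,i)$ be the optimal remaining cost. It vanishes in state $0$ and at time $T$, and $|V|\le n^2$. Define the advantage

$$A(y,i,a)=E\big[c(Y_{t+1},i,a)+V(Y_{t+1},f(Y_{t+1},i,a))\mid Y_t=y\big]-V(y,i)\ \ge 0 .$$

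The *regret* of a policy is its expected cost minus $V$. By telescoping, it equals the expected sum of the advantages of its actions.

An estimate has *error $\delta$* if its mean absolute deviation from the target is at most $\delta$ for every argument. Each estimate uses fresh randomness and is truncated to a known range of its target.

An *extension* of a chain adds coordinates that are generated at each step from the history and fresh randomness, including further simulator calls. These coordinates do not change the conditional law of the original chain's future, so they do not change $V$. A running policy, with its memory, current state and current action, is an extension. If one step of an extension uses $Q$ steps of the underlying chain, then running an algorithm on the extension multiplies its work by at most $Q$.

We construct nondecreasing functions $L_K(n)\ge\log n$ such that, in every problem of width $K$ and size $n$, the value $V$ can be estimated with error $1/n$ and work $e^{L_K(n)}$. Width $0$ is trivial, and we take $L_0(n)=\log n$. Now fix $K\ge1$, assume that $L_{K-1}$ has been constructed, and write $L$ for $L_{K-1}(n^{O(1)})$. Implied constants may depend on $\alpha$, which takes only two numerical values below.

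Value estimates yield policies as follows. If $V$ can be estimated with error $\delta$, then averaging $(n/\delta)^{O(1)}$ one-step samples estimates each action value with error $2\delta$. Choosing the smallest estimate has expected advantage at most $2M\delta$, hence regret at most $2MT\delta$. The same one-step computation handles an additional initial state that is never revisited. The induction hypothesis therefore gives:

**(I)** *In a problem of width $K-1$ and size $n^{O(1)}$, possibly with an additional initial state, work $e^{O(L)}$ per period suffices to estimate the value and to execute a policy, with error and regret below any prescribed inverse power of $n$.*

### A.2 Improving a track

A *track* consists of states $b_t\ne0$ and actions $u_t$ that are functions of $Y_t$ and satisfy $b_{t+1}=f(Y_{t+1},b_t,u_t)$. Let $\Delta(Y_t)$ be the regret of following it from time $t$.

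**Lemma 1** *Fix $0<\alpha\le1/12$. In a problem of width $K$ and size $n$ with a track, there is a policy starting on the track at any given $y$ that has regret at most $6\alpha\Delta(y)+1/n$ and uses work $e^{O(L\log n)}$ per period.*

*Proof.* Take the starting time to be $0$ and write $\Delta=\Delta(y)$. An excursion starts in state $b_t$ with any action. It ends at the first later time at which it is on the track, or at $T$. In particular, an absorbed excursion lasts until $T$. Its *gain* is the track's cost minus its own cost over its periods.

The path of any policy splits into excursions, a single step along the track being an excursion of gain zero. An optimal policy has expected total gain $\Delta$. Single and total gains are bounded in absolute value by $2n^2$.

Put $\delta=n^{-C_1}$ for a large constant $C_1$, and let

$$R=\lceil2\alpha^{-3}\log(1/\delta)\rceil,\qquad N=\alpha(1+4\alpha)R,\qquad p^1_t=\delta .$$

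*The scouts.* For $k=1,\dots,R$, extend the chain by scouts $1,\dots,k-1$. By (4), the price $p^k_t$ is a function of the extended state at time $t$, and $0<p_t^k\le\delta e^{\alpha R}=n^{O(1)}$. The *net cost* of an excursion is the sum of the prices $p^k$ over its periods minus its gain. Let $g^k_t$ be the least expected net cost of an excursion starting at $t$.

This is a problem of width $K-1$ with an additional initial state. Its states at time $s>t$ are $\{1,\dots,K\}\setminus\{b_s\}$, and returning to the track is absorption. A transition to the original state $0$ is also treated as absorption. It carries an extra cost equal to the remaining prices minus the remaining track costs along one independently simulated continuation, which has the correct mean. Thus (I) applies.

When scout $k$ is free at time $t$, it computes an estimate $\hat g^k_t$ with error $\delta$. If $\hat g^k_t<0$, it executes an excursion with regret at most $\delta$. Otherwise it takes the track's action, and $O^k_t=0$. Let $\xi^k_t=|\hat g^k_t-g^k_t|$, or $0$ if no estimate is made.

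An excursion that the scout starts has conditional expected net cost at most $\xi^k_t+\delta$. Hence the scout's total gain $G_k$ satisfies

$$EG_k\ge E\sum_tp^k_tO^k_t-2T\delta. \tag{6}$$

Summing (4) over $k$ gives, on every path,

$$\sum_kp^k_tO^k_t=\alpha\sum_kp^k_t+\frac{p^{R+1}_t-\delta}{\alpha}. \tag{7}$$

*Overload is rare.* Call $t$ *overloaded* if $\sum_kO^k_t>N$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, at such a time

$$\log\frac{p^{R+1}_t}{\delta}\ge\alpha(1-\alpha)N-(\alpha^2+\alpha^4)R=(3\alpha^3-5\alpha^4)R\ge\alpha^3R .$$

Hence $p^{R+1}_t\ge1/\delta$. By (6) and (7),

$$E\sum_tp^{R+1}_t\le T\delta+\alpha R(2n^2+2T\delta)\le3Rn^2 .$$

By Markov's inequality, the probability $\pi$ that some time is overloaded is at most $3Rn^2\delta$.

*The prices bound $\Delta$.* Consider an excursion of an optimal policy starting at $t$. Condition on the history up to $t$, including all scouts' decisions at $t$. Let $\gamma_t$ be the excursion's expected gain, and let $q^k_t\ge0$ be its expected sum of the prices $p^k$.

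The full system extends the chain used to define $g^k_t$, so $q^k_t-\gamma_t\ge g^k_t$. If $O^k_t=0$, then $\hat g^k_t\ge0$, and therefore $\gamma_t\le q^k_t+\xi^k_t$. Unless $t$ is overloaded, this holds for at least $R-N$ indices $k$, which gives

$$(R-N)\gamma_t\le\sum_k(q^k_t+\xi^k_t).$$

The policy's excursions occupy disjoint periods. Summing over them and taking expectations,

$$(R-N)\Delta\le E\sum_{k,t}p^k_t+RT\delta+2Rn^3\pi. \tag{8}$$

*The new policy.* It simulates all $R$ scouts along the actual path. Let $m_t$ be the number of scouts' excursions that began before $t$ and continue in period $t$. If the policy is free at $t$ and no time up to $t$ is overloaded, it joins each excursion starting at $t$ with probability $1/(N-m_t)$ and copies it to its end. These probabilities sum to at most one. If it joins none, it takes the track's action.

Condition on the complete paths of the chain and the scouts, and suppose that no time is overloaded. By induction on $t$, the policy is free at $t$ with probability $1-m_t/N$, and so it joins each excursion with probability exactly $1/N$. Its total gain $G$ therefore satisfies

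$$N\,EG\ge\sum_kEG_k-4Rn^2\pi .$$

Combining this with (6), (7) and (8),

$$EG\ge\frac{\alpha(R-N)}{N}\,\Delta-O(Rn^5\delta)\ge(1-6\alpha)\Delta-\frac1n$$

when $C_1$ is large enough. The regret is $\Delta-EG$. Each of the $R=O(\log n)$ scouts multiplies the work of a step by $e^{O(L)}$. ∎

**Lemma 2** *In a closed problem of width $K$ and size $n$, a policy with regret at most $1/n$ from a given initial state can be executed with work $e^{O(L\log^2n)}$ per period.*

*Proof.* In a closed problem every running policy is a track on an extension. Begin with the policy that always takes action $1$, whose regret is at most $2n^2$. Apply Lemma 1 repeatedly, with $\alpha=1/12$ and $4n$ in place of $n$. Each application replaces the regret $\Delta$ by at most $\Delta/2+1/(4n)$. After $\lceil\log_2(4n^3)\rceil$ applications the regret is at most $1/n$. ∎

### A.3 Two estimation lemmas

**Lemma 3** *Let $T\le n$, and suppose that a running cost $r(y)$ can be sampled without bias, with samples bounded by $n$. For $y$ at time $t$, let*

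$$S(y)=\min_\tau E_y\sum_{t\le s<\tau}r(Y_s),$$

*where $\tau$ ranges over stopping times in $[t,T]$. Then the nonnegative function $D=r+\Gamma S-S$ can be estimated with error $1/n$ and work $e^{O(\log^3n)}$.*

*Proof.* Call $U$ a *subsolution* if it vanishes at time $T$ and if $U\le0$ and $D^U:=r+\Gamma U-U\ge0$ at earlier times. The function $U^0=-n(T-t)$ is one. For any subsolution, telescoping gives

$$F(y):=S(y)-U(y)=\min_\tau E_y\Big[\sum_{t\le s<\tau}D^U(Y_s)-U(Y_\tau)\Big]\ge0 .$$

Let $m_t\ge0$ be the pathwise minimum of the bracket over all $\tau\in[t,T]$, and put $U'(y)=U(y)+E_ym_t$. Since $m_t\le-U(Y_t)$ and $m_t\le D^U(Y_t)+m_{t+1}$, the function $U'$ is again a subsolution.

Suppose that $F\le w$ everywhere. Let $\sigma$ be the first $s\ge t$ at which

$$-U(Y_s)\le w/4\qquad\text{or}\qquad\sum_{t\le v\le s}D^U(Y_v)>w/4 .$$

Continuing until $\sigma$ and then acting optimally shows that $F(y)\le w/4+E_yF(Y_\sigma)$. If the first condition holds at $\sigma$, then $F(Y_\sigma)\le w/4$. Otherwise $m_t>w/4$, which has probability at most $4E_ym_t/w$. Hence $F(y)\le w/2+4E_ym_t$, and

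$$S(y)-U'(y)=F(y)-E_ym_t\le\tfrac34F(y)+\tfrac18w\le\tfrac78w .$$

Thus $k=O(\log n)$ iterations from $U^0$ approximate $S$ within $1/(8n)$.

It remains to estimate the iterates. Suppose that $U$ can be estimated with error $\delta$. Averaging $(n/\delta)^{O(1)}$ samples estimates $D^U$ with error $4\delta$, and hence $m_t$ along a given path with error $5n\delta$. Averaging over paths then estimates $U'$ with error $7n\delta$. Start with $\delta=(7n)^{-k}/(8n)$. Each of the $k$ iterations multiplies the work by $e^{O(\log^2n)}$. This estimates $S$ with error $1/(4n)$, and so $D$ with error $1/n$. ∎

**Lemma 4** *Consider a problem of width $K$ and size $n$, a state $y$ at time $t$, and a track defined at times $t+1,\dots,T$. With work $e^{O(L\log n)}$, the value $V(y,i)$ can be estimated with error at most*

$$6\alpha\,E_y\max_{s>t}\Delta(Y_s)+2/n .$$

*Proof.* Stop the problem at the first time $s>t$ at which the controlled state equals $b_s$. Charge the total cost of an independent run of the policy of Lemma 1 from there. The mean of this charge exceeds $V(Y_s,b_s)$ by an amount between $0$ and $6\alpha\Delta(Y_s)+1/n$.

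The value of the stopped problem therefore exceeds $V(y,i)$ by an amount between $0$ and $6\alpha E_y\max_s\Delta(Y_s)+1/n$. The stopped problem has width $K-1$ and an additional initial state, so (I) estimates its value with error $1/n$. ∎

### A.4 Problems with absorption

**Lemma 5** *Suppose that, in a problem of width $K$ and size $n$, the value $V$ can be estimated with error $w\in[1/n,n^2]$ and work $Q$. Then it can be estimated with error $w/2$ and work $Qe^{O(L\log^2n)}$.*

*Proof.* Let $\bar V$ be the mean of the given estimate, taken to be zero in state $0$ and at time $T$. Put $e=\bar V-V$, so that $|e|\le w$. Whenever $\bar V$ appears in a cost, the simulator supplies a fresh estimate after the action has been chosen. This leaves all expected costs unchanged.

Fix the argument $(y_0,i_0)$ and take its time to be $0$. Fix an optimal policy $\mu^*$ from this state. Let $\zeta$ be the time at which it is absorbed, or $T$ if it never is. Both are used only in the analysis.

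*Step 1: a track with jumps.* Define a closed problem of width $K$ as follows. In state $i$ at time $t$, the controller selects a state $b_t\neq 0$ and an action $u_t$, and jumps from $i$ to $b_t$ if they differ. It then pays $c(Y_{t+1},b_t,u_t)$ and moves to $f_{t+1}=f(Y_{t+1},b_t,u_t)$. If $f_{t+1}=0$, it is forced to jump from $0$ to $1$, and this jump belongs to period $t$.

A jump from $i$ to $j$ at $y$ costs $3w+\bar V(y,i)-\bar V(y,j)$. Write $A_t=A(Y_t,b_t,u_t)$. Telescoping shows that the expected cost of a policy in the closed problem is

$$V(y_0,i_0)+E\sum_t(A_t+J_t),$$

where each jump in period $t$ contributes $3w+e(y,i)-e(y,j)\in[w,5w]$ to $J_t$.

By Lemma 2, we can run a policy with regret at most $w$ in this problem. From now on $(b_t,u_t)$ denotes its choices, and $Y$ is the chain extended by it.

Compare it with the policy that follows $\mu^*$ until $\zeta$ and selects $(b_t,u_t)$ from then on. The latter incurs no advantage before $\zeta$. It makes at most two jumps at $\zeta$, one forced and one to $b_\zeta$, and then agrees with our policy. Therefore

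$$E\sum_{t<\zeta}(A_t+J_t)\le 10w+w .$$

Call a time $s\in[1,T)$ a *break* if $b_s\ne f_s$, and let $B_t$ indicate a break at $t+1$. Such a break requires a forced jump in period $t$ or a voluntary jump in period $t+1$. So $\sum_{t<\zeta}B_t$ exceeds the number of jumps in periods before $\zeta$ by at most one, and

$$E\sum_{t<\zeta}(A_t+wB_t)\le12w. \tag{9}$$

*Step 2: a computable measure of accumulated advantage.* The advantages $A_t$ are unknown. We can, however, sample without bias the function

$$r(Y_t)=E\big[c(Y_{t+1},b_t,u_t)+\bar V(Y_{t+1},f_{t+1})+2wB_t\mid Y_t\big]-\bar V(Y_t,b_t).$$

Put $e_t=e(Y_t,b_t)$ and $e_T=0$. Then $r(Y_t)=\rho_t+E[e_{t+1}\mid Y_t]-e_t$, where

$$\rho_t=A_t+E\big[B_t\,(2w+e(Y_{t+1},f_{t+1})-e_{t+1})\mid Y_t\big].$$

Thus $A_t\le\rho_t\le A_t+4wE[B_t\mid Y_t]$.

Let $S$ and $D$ be as in Lemma 3, and write $D_t=D(Y_t)\ge0$. Since $\rho\ge0$ and $|e_t|\le w$, we have $-2w\le S\le0$. The difference $D_t-\rho_t$ is the conditional mean increment of $e_t+S(Y_t)$, a process with values in $[-3w,w]$. For every stopping time $\tau\ge s$, also in an extension, it follows that

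$$\Big|E\Big[\sum_{s\le t<\tau}(D_t-\rho_t)\Bigm|Y_s\Big]\Big|\le4w. \tag{10}$$

*Step 3: cuts.* Extend the chain once more. At each time $t\in[1,T)$, use Lemma 3 to draw an estimate $\hat D_t\ge0$ with error $w/n^2$. Then toss a coin with success probability $\min(1,\hat D_t/w)$. Call $t$ a *cut* if the coin succeeds, if $t$ is a break, or if $t=T$.

By (9) and (10), $E\sum_{t<\zeta}D_t\le52w$. The expected number of successes before $\zeta$ is therefore at most $53$, and that of breaks is at most $12$. Hence

$$E[\text{number of cuts before }\zeta]\le65. \tag{11}$$

*Step 4: from one cut to the next.* Let $U(y,i)$ be bounded and vanish in state $0$ and at time $T$. For $y$ at time $t<T$, let $\kappa$ be the first cut after $t$. Define $(\mathcal BU)(y,i)$ as the optimal value of the original problem stopped at $\kappa$ with terminal cost $U(Y_\kappa,I_\kappa)$. The operator $\mathcal B$ is monotone and nonexpansive in the supremum norm, and $\mathcal BV=V$.

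Suppose that $-w\le U-V\le3w$ and that $U$ has unbiased samples bounded by $4n^2$. We claim that $\mathcal BU$ can be estimated with error $w/8000$, using $e^{O(L\log n)}$ such samples and steps of the chain.

Represent the stopped problem by charging a sample of $U$ at $\kappa$ and sending the controlled state to state $1$, where it stays at no cost. There is no break strictly between $t$ and $\kappa$. Hence $(b_s,u_s)$ for $t<s<\kappa$, followed by state $1$, is a track for this problem.

Its regret $\Delta(Y_s)$ vanishes for $s\ge\kappa$. For $t<s<\kappa$, the optimal cost from $(Y_s,b_s)$ is at least $V(Y_s,b_s)-w$. The cost of the track is at most $V(Y_s,b_s)+E[\sum_{s\le v<\kappa}A_v\mid Y_s]+3w$. By (10),

$$\Delta(Y_s)\le8w+E\Big[\sum_{s\le v<\kappa}D_v\Bigm|Y_s\Big].$$

At a time $v$ that is not a cut, $\hat D_v<w$, and $\hat D_v/w$ is the success probability of the coin. At most one coin succeeds in $(s,\kappa]$, so the success probabilities there have expected sum at most one. Hence $E[\sum_{s\le v<\kappa}\hat D_v\mid Y_s]\le2w$, and

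$$\Delta(Y_s)\le10w+E\Big[\sum_{s\le v<T}|\hat D_v-D_v|\Bigm|Y_s\Big].$$

Bounding the maximum of the last terms by their sum gives $E_y\max_{s>t}\Delta(Y_s)\le11w$ for every $y$. Lemma 4, with $\alpha=10^{-6}$ and a suitable power of $n$ in place of $n$, proves the claim.

*Step 5: a bounded number of cuts suffices.* Let $U_0=\bar V+w$ in nonzero states before time $T$, and $U_0=0$ otherwise. Then $V\le\mathcal B^jU_0\le V+2w$ for all $j$. For $j<1000$, let $U_{j+1}$ be the mean of the estimate of $\mathcal BU_j$ from Step 4, truncated to $[-4n^2,4n^2]$.

By induction, $|U_j-\mathcal B^jU_0|\le jw/8000$, so the hypothesis of Step 4 holds at every stage. The last estimate has error at most $w/8$ as an estimate of $\mathcal B^{1000}U_0$.

Now follow $\mu^*$ until the thousandth cut, or until $T$ if there are fewer cuts. At that time $U_0=V$ unless the cut precedes $\zeta$. By (11) and Markov's inequality,

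$$0\le(\mathcal B^{1000}U_0-V)(y_0,i_0)\le2w\cdot\frac{65}{1000}.$$

Here $\mathcal B^{1000}U_0$ is averaged over the initial values of the added coordinates, and the lower bound holds for each of these values. The last estimate thus has error at most $w/8+0.13w<w/2$ for $V(y_0,i_0)$.

Step 1 multiplies the work by $e^{O(L\log^2n)}$. Step 3 multiplies it by $e^{O(\log^3n)}$, and Step 5 by $e^{O(L\log n)}$. Since $L\ge\log n$, the lemma follows. ∎

### A.5 Proofs of the theorems

*Proof of Theorem 1.* The estimate $0$ has error $n^2$. Applying Lemma 5 a total of $O(\log n)$ times reduces the error to $1/n$. For an absolute constant $C_2$, we may therefore take

$$L_K(n)=C_2(\log n)^3\,L_{K-1}(n^{C_2}).$$

This completes the induction on the width. With $L_0(n)=\log n$, it gives $L_K(n)\le C_2^{O(K^2)}(\log n)^{3K+1}$.

The problem (1) is closed. By Lemma 2, a policy with regret at most $1/(2n)$ can be executed with work per period

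$$\exp\Big(O\big((\log n)^2L_{K-1}(n^{O(1)})\big)\Big),$$

which is at most (5) for a suitable $C$. Averaging its total cost over $n^{O(1)}$ independent runs gives $\hat V$. ∎

*Proof of Theorem 2.* Divide time into blocks of length $T$. In each block, run the policy of Theorem 1 with accuracy $1$ from the current state.

Given that a block starts in exogenous state $z$, our expected cost in it is at most $\min_jV_T(z,j)+H+1$. That of any other policy is at least $\min_jV_T(z,j)$. The law of $z$ is the same under both policies. The loss is therefore at most $H+1\le\varepsilon T$ in each complete block, and at most $T$ in an incomplete one.

If (3) holds, iterating it gives

$$T\eta^*+h^*-\sup h^*\ \le\ V_T\ \le\ T\eta^*+h^*-\inf h^*$$

for every horizon. Hence $|V_T-T\eta^*|\le H/2$, which implies the hypothesis. With $\hat V$ computed to accuracy $1$, the estimate $\hat\eta=\hat V/T$ has error at most $(H/2+1)/T\le\varepsilon$. ∎
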